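\documentclass[12pt]{article}

\usepackage{amsmath, amsthm, amssymb, bm}

\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tp}{^{\mathrm{t}}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{\textbf{Adaptive observation of invariant matrices and application to statistics}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how many linear functions of the entries of an $n\times n$ invariant random matrix are needed to detect its $m$-th spectral moment, when these functions are arbitrary and are chosen adaptively in $t$ rounds.
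For fixed $m\ge3$ and $t\ge2$ the threshold is $n^{1-1/(m-1)}$ if $m\le 2t$, and $n^{2-2/\lceil m/(2t)\rceil}$ otherwise.
We prove this for real and complex conjugacy invariant matrices with a Gaussian component and bounded non-degenerate spectra, and we give a version for Ginibre matrices.
As an application to exact measurements of a deterministic matrix, we find the order of the sketching dimension of the even Schatten norms, at a small fixed relative error, for every number of rounds.
Away from the thresholds, we also find the limiting minimax error for the normalized trace and for a diagonal entry of a continuous function, such as the inverse, of a self-adjoint matrix with spectrum in a given compact interval.
\end{abstract}

\tableofcontents

\section{Introduction}

Collins, Matsumoto and Saad \cite{CMS} expressed the joint moments of the entries of an invariant random matrix $W$ through traces of powers of $W$. By their formula, a polynomial of degree less than $m$ in the entries has the same mean under two spectra which share their first $m-1$ moments. This raises a statistical question. How much of the matrix must one look at before the $m$-th moment can be detected by any method at all?

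Much is known when the linear functions to be observed are fixed in advance. Their approximation by Gaussian variables is studied in \cite{MM}, and for sets of entries of a Wishart matrix in \cite{BBH}. For even $m$, the number of linear measurements needed to approximate $\Tr A^m$ for every self-adjoint $n\times n$ matrix $A$ is of order $n^{2-4/m}$ \cite{LNW,LW}. Yang \cite{Y} recently showed that the other finite Schatten norms need $n^{2-o(1)}$ measurements.

In practice, however, traces of powers and of inverses are computed adaptively: each multiplication by the matrix uses the result of the previous one \cite{GM}. The saving is large. Braverman, Chestnut, Krauthgamer, Li, Woodruff and Yang \cite{BCKLWY} showed that $O(n^{1-1/(m-1)})$ measurements suffice for $\Tr A^m$ if they are made in $\lceil m/2\rceil$ rounds. Adaptive lower bounds for spectral sums are available when the only permitted operation is a matrix-vector product \cite{CDLLN,DEM}. For general linear measurements, Kacham and Woodruff \cite{KW} bounded the number of rounds needed to recover a planted matrix of low rank. To our knowledge it was not known whether the exponent of \cite{BCKLWY} is optimal, nor what happens between one round and $\lceil m/2\rceil$ rounds.

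We answer both questions. With $t$ rounds, the $m$-th moment becomes visible at $n^{\gamma_{m,t}}$ measurements, where
\begin{equation}\label{eq:gamma}
\gamma_{m,t}=
\begin{cases}
2-\dfrac4m & \text{if } t=1,\\[2mm]
2-\dfrac{2}{\lceil m/(2t)\rceil} & \text{if } t\ge2 \text{ and } m>2t,\\[3mm]
1-\dfrac1{m-1} & \text{if } m\le 2t.
\end{cases}
\end{equation}
Here $m$ is fixed, and the last line includes an unlimited number of rounds. We prove this for Haar conjugates of bounded non-degenerate spectra, perturbed by an arbitrarily small fixed multiple of a normalized Gaussian matrix (Theorem \ref{thm:conj} and Corollary \ref{cor:converse}). For Ginibre matrices with comparable dimensions and a randomly rotated, well-conditioned covariance, no perturbation is needed (Theorem \ref{thm:ginibre}).

In the applications the matrix is deterministic and the measurements are exact. For even $m\ge4$ and a small fixed relative error, the number of measurements needed for the Schatten $m$-norm is of order $n^{\gamma_{m,t}}$ (Theorem \ref{thm:schatten}). Thus the algorithm of \cite{BCKLWY} is optimal, and $o(n)$ measurements cannot suffice with even one round fewer. In the middle range of \eqref{eq:gamma}, no choice of measurements improves on the order achieved by a block Krylov method. For a budget strictly between two thresholds, the minimax error for $\frac1n\Tr f(A)$ over $\|A\|\le1$ converges to the error of the best polynomial approximation of the continuous function $f$, in an explicit degree. The same holds for the entry $f(A)_{11}$, with other thresholds (Theorem \ref{thm:approx}). For the inverse these limits have a closed form.

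Our proof compares two spectra along a path on which the low moments are constant, after Gaussian smoothing. This framework is that of \cite{Y}, where there is a single round. Spectral paths and martingale estimates are also used by Liu \cite{L} for adaptive measurements of copies of a quantum state. The passage from matching moments to best approximation goes back to \cite{LNS,CL}. We add two ingredients. The first is an exact identity, which turns the derivative along the path into an $m$-th derivative along cycles of entries. The second, which is the main point, bounds what an adaptive observer can learn about a sum over cycles. Label each edge of the cycle by the round in which it is observed. An edge observed no later than its two neighbours cannot profit from earlier answers, and such edges occur at least once in every $2t$ steps.

Section \ref{sec:prelim} fixes the notation and collects two elementary tools. Section \ref{sec:invariant} contains the bounds for invariant matrices, and Section \ref{sec:application} contains the matching estimators and the statistical consequences.

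\section{Preliminary}\label{sec:prelim}

\subsection{Notation}

\subsubsection{Matrices}

Let $\cH_n$ be the space of $n\times n$ real symmetric matrices (the real case) or Hermitian matrices (the complex case), with the inner product $\Tr(AB)$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Euclidean norm of a matrix or a tensor, and $\tr=\frac1n\Tr$. The matrix units are $E_{ij}$, and $S_{ij}=E_{ij}+E_{ji}$. In particular $S_{ii}=2E_{ii}$.

The letter $G$ denotes a standard Gaussian vector of $\cH_n$. Its law is conjugacy invariant, and $\|G\|\le3\sqrt n$ with probability tending to one. The constants $c,C$ may change from line to line. They never depend on $n$, nor on the numbers $r,t$ introduced next.

\subsubsection{Schemes}

An \emph{$(r,t)$-scheme} observes an unknown matrix as follows. It draws a random seed, independent of the matrix. In each of $t$ rounds it chooses a finite list of real linear functions of the matrix, and receives their exact values. The list is a measurable function of the seed and of the answers in earlier rounds. The total number of functions is at most $r$. We allow $t=\infty$; since empty rounds can be deleted, only finitely many rounds occur. Unless stated otherwise, $1\le r\le n^2$.

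The \emph{record} consists of the seed and all the answers. A \emph{test} is a measurable function of the record with values in $[0,1]$, and $\phi(A)$ denotes its mean over the seed when the matrix is $A$. For two random matrices we put
$$
\Delta_{r,t}(W,W')=\sup_\phi|\E\phi(W)-\E\phi(W')|,
$$
where $\phi$ runs over the tests of all $(r,t)$-schemes. This is the largest total variation distance between the two records. If $L$ is an independent random affine map, it can be included in the seed, and therefore
\begin{equation}\label{eq:affine}
\Delta_{r,t}(L(W),L(W'))\le\Delta_{r,t}(W,W').
\end{equation}
For the same reason, the average of a test over a compact group of linear maps is again a test.

\subsubsection{The critical exponents}

For $m\ge2$ put $l=\lceil m/(2t)\rceil$, with $l=1$ if $t=\infty$. Define
\begin{align*}
N_m&=\begin{cases} r^{m/2}&\text{if } t=1,\\ \min\{r^{m-1},\,r^l n^{m-2l}\}&\text{if } t\ge2,\end{cases}
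& J_m&=n^{2-m}N_m,\\
N'_m&=\min\{r^{m-1},\,r^{l-1}n^{m+1-2l}\}, & J'_m&=n^{2-m}N'_m.
\end{align*}
The number $J_m$ will measure the available information on $\tr A^m$, and $J'_m$ that on $(A^m)_{11}$. Along with \eqref{eq:gamma} we use
$$
\gamma'_{m,t}=\begin{cases}2-1/(l-1)&\text{if } m>2t,\\ 1-1/(m-1)&\text{if } m\le2t.\end{cases}
$$
The following facts are immediate. Both exponents are nondecreasing in $m$. We always have $J_m\le r$. If $r\le n^{\gamma_{m,t}}$, then $J_m\le r/n^{\gamma_{m,t}}$. If $r/n^{\gamma_{m,t}}\to\infty$, then $J_m\to\infty$. The last two statements also hold for $J'_m$ and $\gamma'_{m,t}$. We write $a\ll b$ for $a/b\to0$.

\begin{example}
For $m=12$, the exponent $\gamma_{m,t}$ equals $5/3$ for $t=1$, $4/3$ for $t=2$, $1$ for $t=3,4,5$, and $10/11$ for all $t\ge6$.
\end{example}

\subsection{Hermite tensors}

In this subsection we are in the real case. For a subspace $V\subset\cH_n$ with orthogonal projection $P$, define symmetric tensors $H^V_j\in V^{\otimes j}$ by
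$$
\exp\Big(\langle\xi,PG\rangle-\tfrac12\|P\xi\|_2^2\Big)=\sum_{j\ge0}\frac1{j!}\langle\xi^{\otimes j},H_j^V\rangle .
$$
We omit $V$ when $V=\cH_n$. For $j\ge1$ and a deterministic tensor $Z$, the orthogonality of Hermite polynomials (see \cite{J}) gives
\begin{equation}\label{eq:isometry}
\E H_j^V=0,\qquad \E\|\langle Z,H_j^V\rangle\|_2^2\le j!\,\|P^{\otimes j}Z\|_2^2 .
\end{equation}
Here $Z$ may have more than $j$ factors, in which case the contraction and the projection act on the same $j$ factors. If $\phi$ is bounded and measurable and $s>0$, then $g(A)=\E\phi(A+sG)$ is smooth. Differentiating the Gaussian density, we get
\begin{equation}\label{eq:derivative}
\nabla^m g(A)=s^{-m}\,\E[\phi(A+sG)H_m].
\end{equation}

Now run a scheme with a fixed seed on $G$. Identify linear functions with elements of $\cH_n$. Let $V_1,V_2,\dots$ be the mutually orthogonal subspaces such that $V_1\oplus\dots\oplus V_u$ is the span of the functions used in the first $u$ rounds. Let $P_u$ be the projection on $V_u$ and $r_u=\dim V_u$, so that $\sum_u r_u\le r$. Let $\cF_u$ be generated by the answers of the first $u$ rounds. Then $P_u$ is $\cF_{u-1}$-measurable.

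For $I\subset[m]=\{1,\dots,m\}$, write $H_I^{(u)}$ for $H^{V_u}_{|I|}$ placed in the tensor factors indexed by $I$.

\begin{lem}\label{lem:hermite}
Conditionally on $\cF_{u-1}$, the vector $P_uG$ is standard Gaussian in $V_u$. Moreover,
\begin{equation}\label{eq:expansion}
\E[H_m\mid\cF_t]=\sum_{q\le t}\ \sum_{(I_1,\dots,I_q)}\ \sum_{u_1<\dots<u_q}H^{(u_1)}_{I_1}\otimes\dots\otimes H^{(u_q)}_{I_q},
\end{equation}
where $(I_1,\dots,I_q)$ runs over the ordered partitions of $[m]$ into $q$ nonempty blocks.
\end{lem}

\begin{proof}
Orthogonal components of a standard Gaussian vector are independent. By induction on $u$, it follows that conditionally on $\cF_u$ the component of $G$ orthogonal to $V_1\oplus\dots\oplus V_u$ is standard Gaussian. This gives the first claim, and also
$$
\E\big[e^{\langle\xi,G\rangle-\|\xi\|_2^2/2}\,\big|\,\cF_t\big]=\prod_u e^{\langle\xi,P_uG\rangle-\|P_u\xi\|_2^2/2}.
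$$
Differentiate $m$ times at $\xi=0$ and use the Leibniz rule.
\end{proof}

\subsection{Spectra with prescribed moments}

For $x\in\R^n$ put $p_j(x)=\frac1n\sum_ix_i^j$. We say that $x$, or the diagonal matrix with entries $x_i$, is \emph{$(k,\delta)$-spread} if the Hankel matrix $(p_{i+j}(x))_{0\le i,j<k}$ has all its eigenvalues at least $\delta$. This is our non-degeneracy condition. It holds for some $\delta>0$ and all large $n$ when the entries are bounded and their empirical measures converge to a measure with at least $k$ points in its support.

\begin{lem}\label{lem:path}
Fix $k\ge1$ and $0<\delta\le1$, and write $\bm p=(p_1,\dots,p_k)$. There are $\varepsilon,C,n_0>0$, depending only on $k$ and $\delta$, with the following properties.
\begin{enumerate}
\item[(a)] If $x\in[-1,1]^n$ is $(k,\delta)$-spread and $\|y-\bm p(x)\|_\infty\le\varepsilon$, there is $\Theta(x,y)\in\R^n$ with
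$$
\bm p(\Theta(x,y))=y,\qquad \|\Theta(x,y)-x\|_\infty\le C\|y-\bm p(x)\|_\infty .
$$
The map $\Theta$ is smooth, and its differential is bounded by $C$ for the supremum norms.
\item[(b)] Let $n\ge n_0$. Let $x,x'\in[-1,1]^n$ be $(k,\delta)$-spread, with nondecreasing coordinates and $\bm p(x)=\bm p(x')$. Then they are joined by a piecewise smooth path on which $\bm p$ is constant, of length at most $C$ for the supremum norm. Its coordinates stay within $\delta/2$ of the smallest interval containing those of $x$ and $x'$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) We look for $\Theta_i=x_i+\sum_{h<k}a_hx_i^h$. The numbers $p_j(\Theta)/j$, $1\le j\le k$, are polynomials, independent of $n$, in $a$ and in finitely many moments of $x$. Their Jacobian in $a$ at $a=0$ is the Hankel matrix. The implicit function theorem therefore applies with constants depending only on $k,\delta$. It gives $a$ as a smooth function of $y$ and of these moments, with bounded derivatives, vanishing when $y=\bm p(x)$. Finally, $p_j$ is $j$-Lipschitz on $[-1,1]^n$ for the supremum norm.

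(b) Split the indices into their $L$ residue classes modulo $L$. The function $z^j$ has variation at most $2$ on $[-1,1]$ and the coordinates are ordered. Hence each class contributes $p_j(x)/L+O(1/n)$ to $p_j(x)$, and likewise for $x'$. Move the classes one after another, linearly, from their positions in $x$ to those in $x'$. This path $x(\tau)$ has length at most $2L$. At each time there is $\theta\in[0,1]$ such that, for all $j$,
$$
p_j(x(\tau))=(1-\theta)p_j(x)+\theta p_j(x')+O(1/L+L/n).
$$
Choose $L$ large and then $n_0$ large. Then $x(\tau)$ is $(k,\delta/2)$-spread and $\bm p(x(\tau))$ is as close to $\bm p(x)$ as we wish. By (a), applied with $\delta/2$, the path $\Theta(x(\tau),\bm p(x))$ has the required properties.
\end{proof}

\section{Invariant random matrices}\label{sec:invariant}

We first bound the derivatives of a smoothed test along cycles of entries. We then use this bound for three kinds of invariance.

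\subsection{Derivatives along cycles}

In this subsection we are in the real case. For a smooth function $g$ near $A\in\cH_n$, put
$$
c(i_1,\dots,i_m)=\nabla^mg(A)[S_{i_1i_2},S_{i_2i_3},\dots,S_{i_mi_1}].
$$
In particular $c(i)=\nabla g(A)[S_{ii}]$. Define
\begin{equation}\label{eq:Gamma}
\Gamma_m(g,A)=\sup_{b_1,\dots,b_m\in[-1,1]^n}\Big|\sum_{i_1,\dots,i_m}b_1(i_1)\cdots b_m(i_m)\,c(i_1,\dots,i_m)\Big| .
\end{equation}
Let $\Gamma'_m(g,A)$ be the same supremum with $b_1=(1,0,\dots,0)$.

\subsubsection{The effect of adaptivity}

\begin{prop}\label{prop:key}
Let $m\ge2$ and $s>0$. Let $\phi$ be a test of an $(r,t)$-scheme and $g(A)=\E\phi(A+sG)$. Then, for every $A\in\cH_n$,
$$
\Gamma_m(g,A)\le Cs^{-m}\sqrt{N_m},\qquad \Gamma'_m(g,A)\le Cs^{-m}\sqrt{N'_m},
$$
where $C$ depends only on $m$.
\end{prop}

The proof needs some terminology and a lemma. Fix nonzero $b_1,\dots,b_m\in[-1,1]^n$, let $B_v$ be the diagonal matrix with entries $b_v$, and put
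$$
T=\sum_{i_1,\dots,i_m}b_1(i_1)\cdots b_m(i_m)\,E_{i_1i_2}\otimes\dots\otimes E_{i_mi_1}\in M_n(\R)^{\otimes m}.
$$
Thus $\langle T,X_1\otimes\dots\otimes X_m\rangle=\Tr(B_1X_1\cdots B_mX_m)$. We regard the $m$ factors as the \emph{edges} of a cycle, the edge $e$ joining the \emph{vertices} $e$ and $e+1$ modulo $m$. Each edge carries a row index and a column index. As an array with $2m$ indices, $T$ is the tensor product of the matrices $B_v$, where $B_v$ occupies the column index of the edge $v-1$ and the row index of the edge $v$. In particular $\|T\|_2=\prod_v\|B_v\|_2$.

Fix an ordered partition $(I_1,\dots,I_q)$ of the edges, and say that the edges in $I_j$ have \emph{level} $j$. Let $F$ be a set of edges. A vertex is \emph{covered} by $F$ if one of its two edges belongs to $F$ and has level at most that of the other.

\begin{lem}\label{lem:cover}
Run an $(r,t)$-scheme with a fixed seed on $G$, and put
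$$
Z=\sum_{u_1<\dots<u_q}\big\langle T,\,H^{(u_1)}_{I_1}\otimes\dots\otimes H^{(u_q)}_{I_q}\big\rangle .
$$
For every proper subset $F$ of the edges,
\begin{equation}\label{eq:cover}
\E Z^2\le m!\;r^{|F|}\prod_{v\text{ not covered by }F}\|B_v\|_2^2 .
\end{equation}
If $q=1$, we also have $\E Z^2\le m!\,r^{m/2}$.
\end{lem}

\begin{proof}
We contract one level at a time. Put $Z^0_u=T$ and
$$
Z^j_u=\sum_{1\le w\le u}\big\langle Z^{j-1}_{w-1},H^{(w)}_{I_j}\big\rangle\qquad(1\le j\le q).
$$
The tensor $Z_u^j$ has one factor for each edge of level greater than $j$, and $Z=Z^q_t$. These tensors are bounded by polynomials in $\|G\|_2$. By Lemma \ref{lem:hermite} and \eqref{eq:isometry}, each $(Z^j_u)_u$ is a martingale, and
\begin{equation}\label{eq:step}
\E\|Z^j_t\|_2^2\le|I_j|!\sum_u\E\big\|P_u^{\otimes I_j}Z^{j-1}_{u-1}\big\|_2^2 .
\end{equation}
Here $P_u$ is regarded as a projection of $M_n(\R)$ onto $V_u$.

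Put $F_j=F\cap I_j$. Let $K_j$ be the set of vertices which lie on an edge of $F_j$ and whose two edges both have level at least $j$. The sets $K_j$ form a partition of the covered vertices. We claim that
\begin{equation}\label{eq:claim}
\sum_u\E\big\|P_u^{\otimes I_j}Z^{j-1}_{u-1}\big\|_2^2\le\frac{r^{|F_j|}}{\prod_{v\in K_j}\|B_v\|_2^2}\,\E\|Z^{j-1}_t\|_2^2 .
\end{equation}
Together with \eqref{eq:step} for $j=q,\dots,1$, this gives \eqref{eq:cover}.

Suppose first that $F_j$ is empty. Since $P_u$ is $\cF_{u-1}$-measurable,
$$
P_u^{\otimes I_j}Z^{j-1}_{u-1}=\E\big[P_u^{\otimes I_j}Z^{j-1}_t\,\big|\,\cF_{u-1}\big].
$$
For each outcome the projections $P_u^{\otimes I_j}$ are mutually orthogonal. So \eqref{eq:claim} follows from the inequalities of Jensen and Bessel.

Suppose now that $F_j$ is not empty. No index of a matrix $B_v$ with $v\in K_j$ has been contracted at the levels below $j$. Hence, for each outcome, there is a tensor $Y$ such that
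$$
Z^{j-1}_{u-1}=\Big(\bigotimes_{v\in K_j}B_v\Big)\otimes Y .
$$
Contract each edge $e\in F_j$ with a matrix $X_e$ satisfying $\|X_e\|_2=1$. Consider a maximal arc $e,e+1,\dots,e'$ of edges of $F_j$. Its inner vertices belong to $K_j$, so the contraction produces the matrix $X_eB_{e+1}X_{e+1}\cdots B_{e'}X_{e'}$. This matrix is further multiplied by $B_e$ on the left if the vertex $e$ is in $K_j$, and by $B_{e'+1}$ on the right if the vertex $e'+1$ is in $K_j$. The product has Euclidean norm at most $1$, since $\|B_v\|\le1$. Each vertex of $K_j$ is used by exactly one arc. The result is therefore a contraction of $Y$ with a tensor of norm at most $1$, and its norm is at most $\|Y\|_2$.

Letting each $X_e$ run over an orthonormal basis of $V_u$, we obtain
$$
\big\|P_u^{\otimes I_j}Z^{j-1}_{u-1}\big\|_2^2\le\big\|P_u^{\otimes F_j}Z^{j-1}_{u-1}\big\|_2^2\le r_u^{|F_j|}\|Y\|_2^2=\frac{r_u^{|F_j|}\,\|Z^{j-1}_{u-1}\|_2^2}{\prod_{v\in K_j}\|B_v\|_2^2}.
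$$
This bound holds however $V_u$ was chosen. Since $r_u$ is $\cF_{u-1}$-measurable, Jensen's inequality allows us to replace $Z^{j-1}_{u-1}$ by $Z^{j-1}_t$ under the expectation. As $\sum_ur_u^{|F_j|}\le r^{|F_j|}$, we get \eqref{eq:claim}.

Finally let $q=1$. Put $\Phi_u=\sum_XX\otimes X$, summed over an orthonormal basis of $V_u$. Then $\|\Phi_u\|_2^2=r_u$, and since $m\ge2$,
$$
\|P_u^{\otimes m}T\|_2^2=\Tr\big((B_1\otimes B_1)\Phi_u\cdots(B_m\otimes B_m)\Phi_u\big)\le\|\Phi_u\|_2^m=r_u^{m/2}.
$$
We conclude by \eqref{eq:step}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
We may fix the seed. For fixed $A$, a scheme run on $A+sG$ is a scheme run on $G$, and the value of the test is $\cF_t$-measurable. By \eqref{eq:derivative}, the sum in \eqref{eq:Gamma} equals
$$
2^m\langle T,\nabla^mg(A)\rangle=2^ms^{-m}\,\E\big[\phi(A+sG)\,\langle T,\E[H_m\mid\cF_t]\rangle\big].
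$$
The number of ordered partitions in \eqref{eq:expansion} is bounded in terms of $m$ alone. So it suffices to show, for each of them, that $\E Z^2\le m!\,N_m$, and that $\E Z^2\le m!\,N'_m$ when $B_1=E_{11}$. We use $\|B_v\|_2^2\le n$ and three choices of $F$.

\emph{First choice.} Let $F$ consist of all edges except one of level $q$. Every vertex is covered, so $\E Z^2\le m!\,r^{m-1}$.

\emph{Second choice.} Call an edge a \emph{valley} if its level is at most the levels of both its neighbours. A valley in $F$ covers both its vertices. Any other edge has a neighbour of strictly lower level. Descending in this way, we see that every edge is within distance $q-1$ of a valley.

Let $q\ge2$. Then not every edge is a valley, so the valleys form maximal arcs, of lengths $a_1,a_2,\dots$, and
$$
m\le\sum_i(a_i+2q-2)\le2q\sum_i\lceil a_i/2\rceil .
$$
Taking every second edge in each arc gives $\sum_i\lceil a_i/2\rceil$ valleys, no two of which share a vertex. Since $q\le t$, there are at least $l$ of them. With $F$ consisting of $l$ of these valleys, we get $\E Z^2\le m!\,r^ln^{m-2l}$.

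If $q=1$, we have $\E Z^2\le m!\,r^{m/2}$. This is the only case when $t=1$. When $t\ge2$ we have $l\le m/2$, so that $r^{m/2}\le r^ln^{m-2l}$. This completes the bound by $N_m$.

\emph{Third choice.} Let $B_1=E_{11}$, and cut the cycle at the vertex $1$. We now count only the valleys among the edges $2,\dots,m-1$. A descent along the resulting path stops at such a valley or at one of the edges $1$ and $m$. Hence, for every $q\ge1$,
$$
m\le2q+\sum_i(a_i+2q-2)\le2q\Big(1+\sum_i\lceil a_i/2\rceil\Big).
$$
We can thus choose $l-1$ valleys which cover $2l-2$ vertices other than $1$. Since $\|B_1\|_2=1$, we get $\E Z^2\le m!\,r^{l-1}n^{m+1-2l}$.
\end{proof}

\begin{example}
Let $m=8$ and $t=2$, with levels $1,1,2,2,1,1,2,2$. The valleys are the four edges of level $1$. Two of them cover four vertices, and \eqref{eq:cover} gives a bound of order $r^2n^4$. This pattern corresponds to two blocks of vectors, each multiplied twice by the matrix.
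\end{example}

\subsubsection{The effect of invariance}

\begin{prop}\label{prop:newton}
Let $2\le m\le n$. Let $g$ be a smooth function, invariant under orthogonal conjugation, on an invariant open subset of $\cH_n$. Let $D_\tau$ be a smooth path of diagonal matrices in this set, with $\|D_\tau\|\le2$, on which $\Tr D_\tau^j$ is constant for $1\le j<m$. Then
$$
\Big|\frac{d}{d\tau}g(D_\tau)\Big|\le Cn^{1-m}\,\|\dot D_\tau\|\;\Gamma_m(g,D_\tau),
$$
where $C$ depends only on $m$.
\end{prop}

The reason is that derivatives along cycles satisfy the recursion for divided differences.

\begin{lem}\label{lem:recursion}
Let $a,b,i_1,\dots,i_k$ be distinct indices, $k\ge0$, and put $\bm i=(i_1,\dots,i_k)$. Suppose that $g$ is invariant under conjugation by the rotations of the coordinate plane $(a,b)$. Suppose also that the basis vectors of indices $a$ and $b$ are eigenvectors of $A$, with eigenvalues $d_a$ and $d_b$. Then, at the point $A$,
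$$
(d_a-d_b)\,c(a,b,\bm i)=c(a,\bm i)-c(b,\bm i).
$$
\end{lem}

\begin{proof}
Put $X=E_{ab}-E_{ba}$. Invariance gives $\nabla g(M)[XM-MX]=0$ for all $M$. Differentiating at $M=A$ in directions $Y_0,\dots,Y_k$, we get
$$
\nabla^{k+2}g(A)\big[[X,A],Y_0,\dots,Y_k\big]+\sum_{h=0}^k\nabla^{k+1}g(A)\big[Y_0,\dots,[X,Y_h],\dots,Y_k\big]=0 .
$$
We have $[X,A]=(d_b-d_a)S_{ab}$. If $k\ge1$, take the directions $S_{bi_1},S_{i_1i_2},\dots,S_{i_ka}$. Then $[X,S_{bi_1}]=S_{ai_1}$ and $[X,S_{i_ka}]=-S_{i_kb}$, and the other commutators vanish. If $k=0$, take $Y_0=S_{ab}$ and use $[X,S_{ab}]=S_{aa}-S_{bb}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:newton}]
Let $d_i$ be the entries of $D_\tau$, and let $i_1,\dots,i_{m-1}$ be distinct. For every index $i$ we have Newton's formula
$$
c(i)=\sum_{k=1}^{m-1}c(i_k,\dots,i_1)\prod_{a<k}(d_i-d_{i_a})+c(i,i_{m-1},\dots,i_1)\prod_{a<m}(d_i-d_{i_a}).
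$$
If $i$ differs from all the $i_a$, this follows from $m-1$ applications of Lemma \ref{lem:recursion}. If $i=i_k$, then $k-1$ applications give the first $k$ terms, and the remaining terms vanish.

The sum over $k$ is a polynomial in $d_i$ of degree at most $m-2$. By assumption $\sum_i\dot d_i\,d_i^j=0$ for $0\le j\le m-2$. Therefore
$$
\frac d{d\tau}g(D_\tau)=\frac12\sum_i\dot d_i\,c(i)=\frac12\sum_i\dot d_i\,c(i,i_{m-1},\dots,i_1)\prod_{a<m}(d_i-d_{i_a}).
$$
Choose $m-1$ disjoint sets of $\lfloor n/m\rfloor$ indices, and average over $i_a$ in the $a$-th set. Expanding the product gives $2^{m-1}$ sums of the form \eqref{eq:Gamma}, each with a coefficient at most $Cn^{1-m}\|\dot D_\tau\|$.
\end{proof}

\subsection{Conjugacy invariance}

\begin{thm}\label{thm:conj}
Let $m\ge2$ and $0<\delta,\sigma\le1$. Let $D,D'$ be $(m-1,\delta)$-spread diagonal matrices with entries in $[-1,1]$, such that $\Tr D^j=\Tr D'^j$ for $1\le j<m$. Let $U$ be a Haar orthogonal matrix (real case) or a Haar unitary matrix (complex case), independent of $G$, and put
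$$
W=UDU^*+\frac\sigma{\sqrt n}G,\qquad W'=UD'U^*+\frac\sigma{\sqrt n}G .
$$
Then, for all $r$ and $t$,
$$
\Delta_{r,t}(W,W')\le C\sigma^{-m}\sqrt{J_m},
$$
where $C$ depends only on $m$ and $\delta$. In particular, for fixed $m,\delta,\sigma$, we have $\Delta_{r,t}(W,W')\to0$ if $r\ll n^{\gamma_{m,t}}$.
\end{thm}

\begin{proof}
\emph{Orthogonal case.} We may assume that $n$ is large, by increasing $C$, and that the entries of $D$ and $D'$ are ordered. Let $\phi$ be a test. Since $W$ and $W'$ are invariant, we may average $\phi$ over orthogonal conjugations. Then $g(A)=\E\phi(A+\sigma G/\sqrt n)$ is invariant, $\E\phi(W)=g(D)$ and $\E\phi(W')=g(D')$. Proposition \ref{prop:key} gives $\Gamma_m(g,\cdot)\le C\sigma^{-m}n^{m/2}\sqrt{N_m}$. By Proposition \ref{prop:newton},
\begin{equation}\label{eq:length}
\Delta_{r,t}(W,W')\le C\sigma^{-m}\sqrt{J_m}\int\|\dot D_\tau\|\,d\tau
\end{equation}
for every piecewise smooth path of diagonal matrices of norm at most $2$ which joins $D$ to $D'$ and preserves the first $m-1$ moments. The constant in \eqref{eq:length} depends only on $m$. Lemma \ref{lem:path}(b) provides such a path of bounded length.

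\emph{Unitary case.} Let $W_\R$ be the real matrix built from $D$ as above. Let $G'$ be an independent standard Gaussian vector in the space of purely imaginary Hermitian matrices, and $U$ an independent Haar unitary matrix. Then $W$ has the law of $U(W_\R+\sigma G'/\sqrt n)U^*$, and likewise for $W'$. We conclude by \eqref{eq:affine}.
\end{proof}

\begin{example}
Suppose that the first two moments agree. Then the third cannot be detected with $o(n^{2/3})$ measurements fixed in advance, nor with $o(n^{1/2})$ fully adaptive ones. If the first eight moments agree, then two rounds and $o(n^{4/3})$ measurements cannot distinguish the two matrices.
\end{example}

\begin{remark}
The proof needs $\sigma>0$. We do not know whether the thresholds are the same for $\sigma=0$. This restriction has no effect on the worst-case results of Section \ref{sec:application}, where $G$ is a part of the unknown matrix.
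\end{remark}

\subsection{Left-right invariance}

Let $Z$ be an $n\times p$ matrix of independent standard real or complex Gaussian variables, and $U$ an independent Haar matrix. Conditionally on $U$, the matrix $UD^{1/2}Z$ is a Ginibre matrix with covariance $UDU^*$, in the terminology of \cite{CMS}. Its unconditional law is left-right invariant.

\begin{thm}\label{thm:ginibre}
Let $k\ge2$, $0<\delta\le1$ and $p\le n/\delta$. Let $D,D'$ be $(k-1,\delta)$-spread diagonal matrices with entries in $[\delta,1]$, such that $\Tr D^j=\Tr D'^j$ for $1\le j<k$. Put $X=UD^{1/2}Z$ and $X'=UD'^{1/2}Z$. Then, for all $r$ and $t$,
$$
\Delta_{r,t}(X,X')\le C\sqrt{J_{2k}},
$$
where $C$ depends only on $k$ and $\delta$.
\end{thm}

\begin{proof}
\emph{Real case.} Again we may assume that $n$ is large and the entries are ordered. Let $\phi$ be a test, averaged over left multiplications by orthogonal matrices. Put $s^2=\delta/4$ and $h(M)=\E\phi(M+sZ)$. For $\Sigma>s^2I$, the function
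$$
g(\Sigma)=\E\phi(\Sigma^{1/2}Z)=\E h\big((\Sigma-s^2I)^{1/2}Z\big)
$$
is smooth and conjugacy invariant. All derivatives of $h$ are bounded. By the heat equation, differentiating $g$ in the direction $S_{ij}$ amounts to applying $\sum_{a=1}^p\partial_{ia}\partial_{ja}$ to $h$, where $\partial_{ia}$ is the derivative in the entry $(i,a)$. Hence the derivatives of $g$ along cycles are
\begin{equation}\label{eq:heat}
c(i_1,\dots,i_k)=\sum_{a_1,\dots,a_k}\E\big[\partial_{i_1a_1}\partial_{i_2a_1}\partial_{i_2a_2}\cdots\partial_{i_ka_k}\partial_{i_1a_k}h\big],
\end{equation}
with $h$ evaluated at $(\Sigma-s^2I)^{1/2}Z$.

For $A\in\cH_{n+p}$, let $\tilde\phi(A)$ and $\tilde h(A)$ be the values of $\phi$ and $h$ on the upper right $n\times p$ block of $A$. Then $\tilde\phi$ is a test, and $\tilde h(A)=\E\tilde\phi(A+\sqrt2\,sG)$. The derivative in \eqref{eq:heat} is that of $\tilde h$ along the cycle $i_1,n+a_1,\dots,i_k,n+a_k$ of length $2k$. By Proposition \ref{prop:key} in dimension $n+p\le Cn$,
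$$
\Gamma_k(g,\Sigma)\le\sup_A\Gamma_{2k}(\tilde h,A)\le C\sqrt{N_{2k}}.
$$
The path of Lemma \ref{lem:path}(b) stays in $[\delta/2,2]^n$. So Proposition \ref{prop:newton} gives $|g(D)-g(D')|\le Cn^{1-k}\sqrt{N_{2k}}=C\sqrt{J_{2k}}$.

\emph{Complex case.} Let $(X_1\ X_2)$ be the real $n\times2p$ matrix built from $D$, and $U$ an independent Haar unitary matrix. Then $X$ has the law of $U(X_1+iX_2)/\sqrt2$. We conclude by \eqref{eq:affine}.
\end{proof}

\subsection{Invariance under the stabilizer of a vector}

The next result plays the role of Theorem \ref{thm:conj} for a single entry of a function of the matrix. We only need the real case.

\begin{thm}\label{thm:local}
Let $m\ge2$. Let $\mu\ne\mu'$ be finitely supported probability measures on an interval, with the same moments of order less than $m$. For all large $n$ there are real symmetric $n\times n$ matrices $A,A'$, with spectra in this interval, such that
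$$
f(A)_{11}=\int f\,d\mu,\qquad f(A')_{11}=\int f\,d\mu'
$$
for all $f$, and such that the following holds. If $U$ is Haar distributed on the group of orthogonal matrices fixing the first basis vector, then for all $r,t$ and $\sigma>0$,
$$
\Delta_{r,t}\Big(UAU\tp+\frac{\sigma}{\sqrt n}G,\ UA'U\tp+\frac{\sigma}{\sqrt n}G\Big)\le C\sigma^{-m}\sqrt{J'_m}.
$$
Here $C$ depends only on $m,\mu,\mu'$.
\end{thm}

\begin{proof}
The zeros of the Cauchy transform of $\mu$ interlace its atoms, and partial fractions give
$$
\Big(\int\frac{d\mu(x)}{z-x}\Big)^{-1}=z-\alpha-\sum_{j=1}^q\frac{w_j}{z-\lambda_j},\qquad w_j\ge0,
$$
where $\alpha$ is the mean of $\mu$. We write the same formula for $\mu'$, with weights $w'_j$. We use a common list of distinct nodes $\lambda_j$ with $w_j+w'_j>0$. The two Cauchy transforms differ by $O(z^{-m-1})$ at infinity, so their reciprocals differ by $O(z^{1-m})$. Thus the nonzero functional $\psi\mapsto\sum_j(w'_j-w_j)\psi(\lambda_j)$ vanishes on polynomials of degree at most $m-3$. It is therefore a linear combination of divided differences on $m-1$ distinct nodes, with coefficients independent of $n$.

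Split $\{2,\dots,n\}$ into $q$ sets $L_j$ of nearly equal size, choose $a_j\in L_j$, and put
$$
A(w)=\alpha E_{11}+\sum_j\Big(\sqrt{w_j}\,S_{1a_j}+\lambda_j\sum_{i\in L_j}E_{ii}\Big).
$$
By the Schur complement formula, $A=A(w)$ has spectral measure $\mu$ at the first basis vector, and each of its eigenvalues is an atom of $\mu$ or a node. The same holds for $A'=A(w')$ and $\mu'$.

Let $\phi$ be a test averaged over conjugation by $U$, and put $g(M)=\E\phi(M+\sigma G/\sqrt n)$. Let $y$ be an interior point of the segment from $w$ to $w'$, so that all $y_j>0$. Put $\psi(\lambda_j)=\partial g(A(y))/\partial y_j$. For $i\in L_j\setminus\{a_j\}$, a rotation of the plane $(i,a_j)$ carries $A(y)+\varepsilon S_{1i}$ to the matrix $A(y)$ with $y_j$ replaced by $y_j+\varepsilon^2$. Hence $c(i,1)=2\psi(\lambda_j)$ at the point $A(y)$. Lemma \ref{lem:recursion} and induction now give
$$
c(1,i_1,\dots,i_{m-1})=c(i_1,\dots,i_{m-1},1)=2\,\psi[\lambda_{j_1},\dots,\lambda_{j_{m-1}}]
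$$
whenever the $j_h$ are distinct and $i_h\in L_{j_h}\setminus\{a_{j_h}\}$. Averaging over the $i_h$, we see that each such divided difference is at most $Cn^{1-m}\Gamma'_m(g,A(y))$ in absolute value.

The derivative of $g(A(y))$ along the segment is $\sum_j(w'_j-w_j)\psi(\lambda_j)$. By Proposition \ref{prop:key}, it is therefore at most $C\sigma^{-m}n^{1-m/2}\sqrt{N'_m}$ in absolute value. We conclude by integration.
\end{proof}

\section{Application to statistics}\label{sec:application}

For a continuous function $f$ on $[-1,1]$, define the minimax error
$$
R_{r,t}(f)=\inf\ \sup_{A\in\cH_n,\ \|A\|\le1}\E\,|\xi-\tr f(A)| .
$$
The infimum is over all $(r,t)$-schemes and all measurable functions $\xi$ of the record. Define $R'_{r,t}(f)$ in the same way, with $f(A)_{11}$ in place of $\tr f(A)$. All statements below hold in the real and in the complex case. Since real symmetric matrices are Hermitian, lower bounds need only be proved in the real case.

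\subsection{Moments}

\begin{thm}\label{thm:rate}
Let $m\ge2$. There are $c,C>0$, depending only on $m$, such that for all $t$ and all $1\le r\le cn^2$,
$$
c\min\{1,J_m^{-1/2}\}\le R_{r,t}(x^m)\le C\min\{1,J_m^{-1/2}\}.
$$
The upper bound holds for all $r\le n^2$, as does $R'_{r,t}(x^m)\le C(J'_m)^{-1/2}$.
\end{thm}

\subsubsection{Upper bounds}

Let $Z_1,\dots,Z_h$ be independent real standard Gaussian matrices, $Z_a$ being of size $n\times k_a$, and put $Q_a=k_a^{-1}Z_aZ_a\tp$.

\begin{lem}\label{lem:variance}
For complex matrices $M_1,\dots,M_h$, the variable $\xi=\Tr(Q_1M_1\cdots Q_hM_h)$ satisfies
$$
\E|\xi-\Tr(M_1\cdots M_h)|^2\le\sum_{\emptyset\ne I\subset[h]}\ \prod_{a\in I}\frac2{k_a}\|M_{a,I}\|_2^2 .
$$
Here $M_{a,I}=M_aM_{a+1}\cdots M_{b-1}$, where $b$ is the element of $I$ following $a$ in cyclic order. If $I=\{a\}$, this product goes once around the cycle.
\end{lem}

\begin{proof}
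For every matrix $M$ we have $\E|\Tr M(Q_a-I_n)|^2\le2\|M\|_2^2/k_a$. Expand $\xi$ in the independent centered matrices $Q_a-I_n$. The terms indexed by different subsets $I$ are orthogonal. The term indexed by $I$ is a multilinear form whose coefficients have Euclidean norm $\prod_{a\in I}\|M_{a,I}\|_2$. Apply the first inequality to each variable in turn.
\end{proof}

We estimate $\Tr A^m$ by the real part of $\xi$, in one of three ways. The first is a variant of the cycle estimators of \cite{LNW,KV}. The second combines them with a block Krylov iteration. The third is essentially the algorithm of \cite{BCKLWY}.

\begin{enumerate}
\item[(E1)] Take $h=m$, $M_a=A$ and $k_a=k$. It suffices to measure the matrices $Z_a\tp AZ_{a+1}$. This takes one round and $O(k^2)$ measurements.

\item[(E2)] Take $h=l$, $k_a=k$ and $M_a=A^{m_a}$, where $m_a=\lfloor am/l\rfloor-\lfloor(a-1)m/l\rfloor\le2t$. Measure $AZ_a,A^2Z_a,\dots$ for $\min\{t,m\}$ rounds. Inner products of these vectors give $Z_a\tp M_aZ_{a+1}$. This takes $O(nk)$ measurements.

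\item[(E3)] Take $h=m$, $M_a=A$, any $k_1$, and $k_2=\dots=k_m=k$. With $b=\lceil m/2\rceil+1$ we have $\xi=(k_1k)^{-1}\Tr(Y_1^*Y_2)$, where
$$
Y_1=Z_b\tp AQ_{b-1}A\cdots Q_2AZ_1,\qquad Y_2=Z_b\tp AQ_{b+1}A\cdots Q_mAZ_1 .
$$
Both are computed from right to left, by measuring one $k\times k_1$ matrix for each factor $A$. This takes $\lceil m/2\rceil$ rounds and $O(k_1k)$ measurements.
\end{enumerate}

To estimate $(A^m)_{11}$, we use (E2) or (E3) with $Z_1$ replaced by the first basis vector and $k_1=1$, so that $Q_1=E_{11}$.

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:rate}]
The estimate $0$ has error at most $1$. So we may assume that $J_m$, or $J'_m$, exceeds a large constant. Then $r$ is large. If $l\ge2$, then $r/n$ is large too, except for the trace with $t=1$. Indeed $J_m\le(r/n)^l$ for $t\ge2$, and $J'_m\le(r/n)^{l-1}$.

In Lemma \ref{lem:variance} we have $\|M_{a,I}\|_2^2\le n$. For the entry we absorb $E_{11}$ into $M_h$, and then one of these factors is at most $1$. For $k\le n$ we obtain the following mean square errors, up to constants.
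$$
\begin{array}{l|c|c|c}
 & k & \tr A^m & (A^m)_{11}\\ \hline
\text{(E1)} & \asymp\sqrt r & n^{m-2}/k^m & \\
\text{(E2)} & \asymp r/n & n^{l-2}/k^l & n^{l-2}/k^{l-1}\\
\text{(E3), } k_1=1 & \asymp r & n^{m-2}/k^{m-1} & n^{m-2}/k^{m-1}
\end{array}
$$
For the trace with $t=1$ we use (E1). In all other cases we use (E2) if $r/n$ exceeds a suitable constant. If it does not, then $l=1$, so that $\lceil m/2\rceil\le t$, and we use (E3). Each entry used is at most $C/J_m$ for the trace and $C/J'_m$ for the diagonal entry.
\end{proof}

\begin{cor}\label{cor:converse}
The thresholds in Theorems \ref{thm:conj} and \ref{thm:ginibre} are sharp. More precisely, let $m,k,\delta,\sigma$ be fixed.
\begin{enumerate}
\item[(a)] In Theorem \ref{thm:conj}, if $|\tr D^m-\tr D'^m|\ge\delta$ and $r\gg n^{\gamma_{m,t}}$, then $\Delta_{r,t}(W,W')\to1$.
\item[(b)] In Theorem \ref{thm:ginibre}, if $p\ge\delta n$, $|\tr D^k-\tr D'^k|\ge\delta$ and $r\gg n^{\gamma_{2k,t}}$, then $\Delta_{r,t}(X,X')\to1$.
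\end{enumerate}
\end{cor}

\begin{proof}
(a) The quantity $\E\tr W^m-\tr D^m$ is a symmetric polynomial of degree less than $m$ in the entries of $D$. It therefore takes the same value at $D'$. The eigenvalues of $W$ have the law of those of $D+\sigma G/\sqrt n$, to which the Gaussian Poincar\'e inequality applies. We obtain
\begin{equation}\label{eq:concentration}
\E\tr W'^m-\E\tr W^m=\tr D'^m-\tr D^m,\qquad \mathrm{Var}(\tr W^m)\le Cn^{-2},
\end{equation}
and the same variance bound for $W'$. With probability tending to one, both matrices have norm at most $4$. So the upper bound of Theorem \ref{thm:rate} gives an estimate of the $m$-th moment with error tending to zero in probability, which separates them.

(b) The mean of $\tr(XX^*/p)^k$ is a symmetric polynomial of degree $k$ in the entries of $D$. By Wick's formula it is a combination of products of traces with nonnegative coefficients, and the coefficient of $\tr D^k$ is at least $1$. So the two means differ by at least $\delta$. The variances tend to zero by the Poincar\'e inequality, and $\|X\|\le C\sqrt p$ with probability tending to one. We conclude as in (a), by estimating the moment of order $2k$ of $p^{-1/2}\left(\begin{smallmatrix}0&X\\X^*&0\end{smallmatrix}\right)$.
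\end{proof}

\subsubsection{Lower bounds}

We use the following form of the two-point method.

\begin{lem}\label{lem:twopoint}
Let $W,W'$ be random elements of $\cH_n$ with $\Delta_{r,t}(W,W')\le\eta$, and let $a<a'$. Suppose that each of the events
$$
\{\|W\|\le1,\ \tr f(W)\le a\},\qquad\{\|W'\|\le1,\ \tr f(W')\ge a'\}
$$
has probability at least $1-\eta$. Then $R_{r,t}(f)\ge\frac12(a'-a)(1-3\eta)$. The same holds for $R'_{r,t}(f)$, with the entry $(1,1)$ in place of $\tr$.
\end{lem}

\begin{proof}
Couple the two experiments so that the estimates agree with probability at least $1-\eta$. With probability at least $1-3\eta$, both matrices have norm at most $1$ and the two errors add up to at least $a'-a$. Each error, restricted to the event that its matrix has norm at most $1$, has mean at most the worst-case error of the scheme.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:rate}]
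Since $1\le r\le cn^2$, we may assume that $n$ is large. Let $D$ have equally spaced entries from $-1/4$ to $1/4$. It is $(m,\delta)$-spread for some $\delta$ depending only on $m$. Put $\theta=c_1\min\{1,J_m^{-1/2}\}$, with $c_1$ small. Apply Lemma \ref{lem:path}(a) with $k=m$, moving only the last coordinate of $y$. We get a path of length at most $C\theta$, with entries in $[-1/2,1/2]$, which preserves the first $m-1$ moments and ends at a matrix $D'$ with $\tr D'^m=\tr D^m+\theta$.

Form $W$ and $W'$ as in Theorem \ref{thm:conj}, with $\sigma=1/6$. Their norms are at most $1$ with probability tending to one. By \eqref{eq:length}, we can fix $c_1$, depending only on $m$, so that $\Delta_{r,t}(W,W')\le1/10$. By \eqref{eq:concentration}, the means of $\tr W^m$ and $\tr W'^m$ differ by $\theta$. Since $J_m\le r$, each of these variables deviates from its mean by more than $\theta/4$ with probability at most $C/(n\theta)^2\le Cr/(c_1n)^2$. If $c$ is small, Lemma \ref{lem:twopoint} applies with $\eta=1/10$ and $a'-a=\theta/2$.
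\end{proof}

\subsection{Schatten norms}

We now drop the bound on $\|A\|$ and ask for a small relative error. For $t=1$ the order below is that of \cite{LNW,LW}, and for $m\le2t$ the upper bound is that of \cite{BCKLWY}.

\begin{thm}\label{thm:schatten}
Let $m\ge4$ be even. There is $\varepsilon_m>0$ such that the following holds for $0<\varepsilon\le\varepsilon_m$. Let $r^*(n,t)$ be the least $r$ for which some $(r,t)$-scheme estimates $\Tr A^m$ within a factor $1\pm\varepsilon$, with probability at least $2/3$, for every $A\in\cH_n$. Then, for all $n$ and $t$,
$$
c\,n^{\gamma_{m,t}}\le r^*(n,t)\le C\,n^{\gamma_{m,t}},
$$
where $c,C>0$ depend only on $m$ and $\varepsilon$. The same holds for $\Tr(XX^*)^{m/2}$ and arbitrary $n\times n$ matrices $X$.
\end{thm}

\begin{proof}
We may assume that $n$ is large. If $r\le n^{\gamma_{m,t}}$, then $J_m\le1$, and the preceding proof gives $W,W'$ with $\theta=c_1$ and $\Delta_{r,t}(W,W')\le1/10$. With probability tending to one, their normalized $m$-th moments lie in $[0,1]$ and within $c_1/4$ of their means. Take $\varepsilon_m=c_1/5$. Comparing a successful estimate with the midpoint of the two means would give $\Delta_{r,t}(W,W')\ge1/3-o(1)$. This contradiction proves the lower bound.

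For the upper bound, normalize $\Tr A^m=1$. H\"older's inequality and the monotonicity of $\ell^p$ norms give $\|A^j\|_2^2\le n^{(1-2j/m)_+}$. Consider a set $I$ of size $i$ in Lemma \ref{lem:variance}. The matrices $M_{a,I}$ are powers of $A$ whose exponents add up to $m$. If the largest exponent is $j$, then
$$
\prod_{a\in I}\|M_{a,I}\|_2^2\le n^{e},\qquad e=\max\Big\{i-2,\ i-1-\frac{2(m-j)}m\Big\}.
$$
The complement of the longest product contains at least $i-1$ consecutive factors $M_a$. Hence $m-j\ge(i-1)m/h-1$, and the last term can be omitted if $h$ divides $m$. Let $K$ be a large integer.

If $t=1$, use (E1), so that $h=m$. If $t\ge2$ and $l\ge2$, use (E2), so that $h=l$. In these cases either $h$ divides $m$, or $h\ge3$ and $m\ge9$, in which case $2/m\le1-2/h$. Either way $e\le i(1-2/h)$. With $k=\lceil Kn^{1-2/h}\rceil$, the mean square error is at most $C/K$.

If $l=1$, use (E3) with $k_1=K$ and $k=\lceil Kn^{1-1/(m-1)}\rceil$. Here $e\le(i-1)(1-\frac1{m-1})$, so that $\prod_{a\in I}k_a\ge K^in^e$. The mean square error is again at most $C/K$.

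In all cases the number of measurements is $O(K^2n^{\gamma_{m,t}})$, and Chebyshev's inequality concludes the proof for $\cH_n$. For arbitrary matrices the lower bound is inherited, and the upper bound follows by considering $\left(\begin{smallmatrix}0&X\\X^*&0\end{smallmatrix}\right)$.
\end{proof}

\subsection{Functions of a matrix and the inverse}

Let $\cE_d(f)$ be the distance, in the uniform norm on $[-1,1]$, from $f$ to the polynomials of degree at most $d$.

\begin{thm}\label{thm:approx}
Fix a continuous function $f:[-1,1]\to\R$, an integer $d\ge2$, and $t\in\{1,2,\dots,\infty\}$. Let $n\to\infty$.
\begin{enumerate}
\item[(a)] If $n^{\gamma_{d,t}}\ll r\ll n^{\gamma_{d+1,t}}$, then $R_{r,t}(f)\to\cE_d(f)$.
\item[(b)] If $n^{\gamma'_{d,t}}\ll r\ll n^{\gamma'_{d+1,t}}$, then $R'_{r,t}(f)\to\cE_d(f)$.
\end{enumerate}
\end{thm}

\begin{proof}
For the upper bounds, replace $f$ by its best approximation of degree $d$. The moment of order $1$ is a single measurement. The moments of orders $2,\dots,d$ are estimated in parallel by Theorem \ref{thm:rate}, with $\lfloor r/d\rfloor$ measurements each. Their errors tend to zero, because the exponents are nondecreasing in the order.

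For the lower bounds we may assume $\cE_d(f)>0$. By Chebyshev's alternation theorem \cite{A}, the error of the best approximation takes the values $\pm\cE_d(f)$ alternately at $d+2$ points. The divided difference on these points has alternating signs and vanishes on polynomials of degree at most $d$. After normalization, its two parts are finitely supported probability measures $\mu,\mu'$ with the same moments up to order $d$ and with
$$
\int f\,d\mu'-\int f\,d\mu=2\cE_d(f).
$$
Let $0<\varepsilon<1$, $\sigma=\varepsilon/4$ and $m=d+1$. Let $\omega(\varepsilon)$ be the supremum of $\|f(A)-f(B)\|$ over self-adjoint contractions of any size with $\|A-B\|\le\varepsilon$. Approximating $f$ by polynomials shows that $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.

(a) Mix $\mu$ and $\mu'$ with the uniform law on $[-1,1]$, giving the latter the weight $\varepsilon$, and then dilate by $1-\varepsilon$. The resulting measures $\mu_\varepsilon,\mu'_\varepsilon$ have infinite support and the same moments up to order $d$. Choose diagonal matrices $D,D'$ of norm at most $1-\varepsilon$ whose empirical measures converge to them. These matrices are $(d,\delta)$-spread for some $\delta>0$ and all large $n$. By Lemma \ref{lem:path}(a), a change of $D'$ of norm $o(1)$ makes the first $d$ moments exactly equal.

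Theorem \ref{thm:conj} now gives $\Delta_{r,t}(W,W')\to0$. With probability tending to one, we have $\|W\|\le1$ and $|\tr f(W)-\int f\,d\mu_\varepsilon|\le\omega(\varepsilon)+o(1)$, and likewise for $W'$. By Lemma \ref{lem:twopoint},
$$
\liminf_{n\to\infty}R_{r,t}(f)\ge\frac12\Big(\int f\,d\mu'_\varepsilon-\int f\,d\mu_\varepsilon\Big)-\omega(\varepsilon).
$$
The right side tends to $\cE_d(f)$ as $\varepsilon\to0$.

(b) Dilate $\mu$ and $\mu'$ by $1-\varepsilon$, without mixing, and use the two random matrices of Theorem \ref{thm:local}. Their distance tends to zero, since $J'_{d+1}\to0$. Conjugation by the stabilizer does not change the entry $(1,1)$ of $f(A)$. The argument then ends as in (a).
\end{proof}

\begin{example}
Let $r=\lfloor n^\gamma\rfloor$. Suppose that $1<\gamma<2$, that $2/(2-\gamma)$ is not an integer, and that $2\le t<\infty$. Then the degrees in (a) and (b) are respectively
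\begin{equation}\label{eq:degrees}
d=2t\Big\lfloor\frac2{2-\gamma}\Big\rfloor\qquad\text{and}\qquad d=2t\Big\lceil\frac1{2-\gamma}\Big\rceil .
\end{equation}
Suppose instead that $0<\gamma<1$, that $1/(1-\gamma)$ is not an integer, and that $2\le t\le\infty$. Then both degrees equal $\min\{2t,\lceil1/(1-\gamma)\rceil\}$.
\end{example}

\begin{example}
Consider matrices with spectrum in $[1,\kappa]$, for a fixed $\kappa>1$. An affine change of variable reduces this class to the previous one. For $a>1$, Chebyshev's formula \cite{A} states that
$$
\cE_d\Big(\frac1{x+a}\Big)=\frac{(a-\sqrt{a^2-1})^d}{a^2-1}.
$$
Hence, under the conditions of \eqref{eq:degrees}, the minimax errors for $\tr A^{-1}$ and for $(A^{-1})_{11}$ converge to
$$
\frac{\kappa-1}{2\kappa}\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{d},
$$
with the first and the second value of $d$ respectively. For instance, with $\lfloor n^{7/5}\rfloor$ measurements in $t\ge2$ rounds, the exponent is $6t$ for the normalized trace of the inverse and $4t$ for a diagonal entry.
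\end{example}

\end{document}
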